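# Extragradient Methods for Variational Inequalities and Fixed Point Problems without a Common Solution: Sharp Growth, a Convergence Threshold and Simulation of Flows

Claude

*Autonomous unpublished manuscript*

**Abstract:** Khunpanuk, Panyanak and Pakkaranang proposed two inertial extragradient methods for finding a common solution of a variational inequality and a fixed point problem. We study these methods, with convergent relaxation parameters, when no common solution exists. For a pseudomonotone Lipschitz operator and a demicontractive mapping with nonempty solution sets, we bound the growth of the iterates in terms of the distance between these sets, with the best possible constant. For an unconstrained, monotone or strongly monotone, $L$-Lipschitz operator, a nonexpansive mapping and a limiting step size below $1/L$, we find an explicit threshold. Below it, the methods always converge strongly. Above it, they can fail to converge, and with constant step size, constant relaxation and no inertia they can reproduce any Lipschitz flow on a bounded invariant set, sampled at small time steps. Under constraints, the Tseng-type method converges for strongly monotone operators, nonexpansive mappings and small steps, while the subgradient extragradient method can fail at arbitrarily small steps.

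**Keywords:** variational inequalities; fixed point problem; inconsistent problems; subgradient extragradient method; Tseng's extragradient method

**MSC:** 47H05; 47H09; 47J25; 65K15; 37N40

## 1. Introduction

Let $\mathcal X$ be a real Hilbert space, let $\mathcal Y\subset\mathcal X$ be nonempty, closed and convex, and let $F,T:\mathcal X\to\mathcal X$. We consider the variational inequality

$$\text{find } p\in\mathcal Y \text{ such that } \langle F(p),y-p\rangle\ge0\quad\forall y\in\mathcal Y,$$

with solution set $VI(\mathcal Y,F)$, and the fixed point problem $T(q)=q$, with solution set $Fix(T)$.

The first problem can be solved by Korpelevich's extragradient method [1]. The variants of Censor, Gibali and Reich [2] and of Tseng [3] project onto $\mathcal Y$ only once per step. To solve both problems together, one follows each extragradient step with a relaxed step of $T$ [4,5]. Khunpanuk, Panyanak and Pakkaranang [6] proposed the scheme

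$$\begin{cases}t_k=(1-\beta_k)\,[u_k+\theta_k(u_k-u_{k-1})],\\ z_k=\text{one self-adaptive step of [2] or [3] from } t_k,\\ u_{k+1}=(1-\alpha_k)z_k+\alpha_kT(z_k).\end{cases}$$

For pseudomonotone $F$ and demicontractive $T$, under standard continuity assumptions, they obtained strong convergence to the common solution of least norm. The factor $1-\beta_k$ anchors the iteration at the origin; see [7] for anchoring in extragradient methods.

The results in [4–6] assume that $VI(\mathcal Y,F)\cap Fix(T)\ne\emptyset$, and this assumption is fragile. In the first experiment of [6], $F$ is affine, $\mathcal Y$ is a box centered at the origin and $T(u)=u/2$. Any nonzero constant term in $F$ destroys the common solution.

For projection methods, the inconsistent case has a long history [8,9]. Bauschke [10] proved that compositions of projections are asymptotically regular, meaning that differences of successive iterates tend to zero. Bauschke and Moursi [11] extended this to averaged mappings with approximate fixed points, and Kohlenbach [12] and Sipoş [13] obtained rates.

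This theory does not cover extragradient steps. Gorbunov, Loizou and Gidel [14] showed that such a step can increase the distance between two points, although it moves neither of them away from a solution. This does no harm when a common solution exists. We therefore ask:

*What do the methods of [6] do when the two problems are solvable separately but not together?*

We give three answers, assuming throughout that $\alpha_k\to\alpha\in(0,1)$.

1. Let $F$ be pseudomonotone and Lipschitz, let $T$ be $\rho$-demicontractive, and let $\alpha<1-\rho$. If the two solution sets are at distance $\Delta>0$, then $\|u_k\|=O(\Delta\sqrt{H_k})$, where $H_k\le k$ depends only on $\{\beta_k\}$. Theorem 1 gives the best constant. Example 1 attains this order with a monotone operator and a projection in the plane.

2. Let $\mathcal Y=\mathcal X$, let $F$ be $L$-Lipschitz and $\kappa L$-strongly monotone with $0\le\kappa\le1$, and let $T$ be $\tau$-Lipschitz with $\tau\le1$. Suppose the limiting step size is $\ell/L$ with $\ell<1$, and put
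$$\Gamma=(1-\alpha+\alpha\tau)\,Q,\qquad Q=\sqrt{1+3\ell^2+\ell^4-2\kappa\ell(1+\ell^2)}.\tag{1}$$
If $\Gamma<1$, both methods converge strongly (Theorem 2). If $\Gamma>1$, even asymptotic regularity can fail. With constant step size and relaxation and with $\theta_k=0$, ratios of coordinates of $u_k$ can then follow any Lipschitz flow on a bounded invariant set exactly, at sufficiently small time steps (Theorem 3 and Corollary 1).

3. Under constraints the two methods differ. The Tseng-type method converges for strongly monotone $F$, nonexpansive $T$ and small steps (Theorem 2). The subgradient extragradient method can fail on the real line at arbitrarily small steps (Example 2).

The closest earlier result is the expansiveness example in [14]. Theorems 2 and 3 determine when expansiveness destroys convergence and what can replace it. Realizations of arbitrary dynamics are known in other settings, such as competing species [15] and learning in matrix games [16]. In our construction the operator is strongly monotone and the mapping is an affine contraction.

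Section 2 collects definitions and auxiliary facts. Section 3 states the methods and proves the theorems. Section 4 contains examples, which are discussed in Section 5.

## 2. Preliminaries

We write $P_{\mathcal Y}$ for the metric projection and $\operatorname{Lip}$ for the least Lipschitz constant. Projections are firmly nonexpansive, and $x-P_{\mathcal Y}(x)$ is an outward normal to $\mathcal Y$ at $P_{\mathcal Y}(x)$. For all $t,y,z,p\in\mathcal X$,

$$\|z-p\|^2=\|t-p\|^2-\|t-y\|^2+\|z-y\|^2-2\langle t-z,y-p\rangle.\tag{2}$$

We regard $\mathbb C^n$ as the real Hilbert space $\mathbb R^{2n}$, so that $\langle cx,x\rangle=(\operatorname{Re}c)\|x\|^2$ for $c\in\mathbb C$. The coordinates of $x\in\mathbb R^2$ are $[x]_1$ and $[x]_2$.

**Definition 1.**

1. $F$ is *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$.
2. For $0\le\kappa\le1$, the class $\mathcal M(\kappa,L)$ consists of the $L$-Lipschitz operators with $\langle F(x)-F(y),x-y\rangle\ge\kappa L\|x-y\|^2$ for all $x,y$.
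3. For $0\le\rho<1$, $T$ is *$\rho$-demicontractive* if $\langle x-T(x),x-q\rangle\ge\frac{1-\rho}{2}\|x-T(x)\|^2$ for all $x\in\mathcal X$ and $q\in Fix(T)$.

Kirszbraun's theorem [17] states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

The following parameter conditions are always in force.

**(P)** We have $\mu\in(0,1)$ and $\lambda_1>0$. The sequence $\xi_k\ge0$ is summable. The numbers $\beta_k\in(0,1)$ satisfy $\beta_k\to0$ and $\sum\beta_k=\infty$. Moreover, $\epsilon_k>0$, $\epsilon_k/\beta_k\to0$, $\alpha_k\in(0,1)$ and $\alpha_k\to\alpha\in(0,1)$.

Define
$$H_1=1,\qquad H_{k+1}=(1-\beta_k)^2H_k+1.$$
Then $H_k=\sum_{j=1}^{k}\prod_{i=j}^{k-1}(1-\beta_i)^2\le k$, and $H_k\to\infty$ because $\beta_k\to0$. For weights $\beta_k=b/(k+2)$, as used in [6], one has $H_k\sim k/(1+2b)$.

**Lemma 1.** *Let $M,C\ge0$. Suppose that $x_k,x_k'\ge0$ and $|x_k'-(1-\beta_k)x_k|\le M\beta_k$ for all large $k$.*

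*(a) If $x_{k+1}^2\le (x_k')^2+C$ for all large $k$, then $\limsup x_k^2/H_k\le C$.*

*(b) If $x_{k+1}^2\ge (x_k')^2+C$ for all large $k$, then $\liminf x_k^2/H_k\ge C$.*

**Proof.** Put $w_k=\sqrt{CH_k}$. The function $s\mapsto\sqrt{s^2+C}$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$, and it maps $(1-\beta_k)w_k$ to $w_{k+1}$. In case (a), therefore,
$$(x_{k+1}-w_{k+1})_+\le(1-\beta_k)(x_k-w_k)_++\beta_kM$$
for large $k$. Thus $(x_k-w_k)_+$ is bounded. In case (b), the same argument bounds $(w_k-x_k)_+$. Since $H_k\to\infty$, the assertions follow. □

For the growth bound we use the following conditions.

**(C1)** $F$ is pseudomonotone and $L$-Lipschitz, and $VI(\mathcal Y,F)\ne\emptyset$.

**(C2)** $T$ is $\rho$-demicontractive, $Fix(T)\ne\emptyset$, and $\alpha<1-\rho$.

The *gap* is $\Delta=\inf\{\|p-q\|:p\in VI(\mathcal Y,F),\ q\in Fix(T)\}$.

## 3. Main Results

We first recall the two methods of [6]. We omit their stopping test $t_k=y_k$, which does not involve $T$.

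---

**Algorithm 1** (inertial subgradient extragradient method). Take $u_0,u_1\in\mathcal Y$.

**Step 1:** Choose $\theta_k\in[0,\frac12)$ with $\theta_k\|u_k-u_{k-1}\|\le\epsilon_k$, and set $t_k=(1-\beta_k)[u_k+\theta_k(u_k-u_{k-1})]$.

**Step 2:** Set $y_k=P_{\mathcal Y}(t_k-\lambda_kF(t_k))$ and $n_k=t_k-\lambda_kF(t_k)-y_k$.

**Step 3:** Set $z_k=P_{\mathcal X_k}(t_k-\lambda_kF(y_k))$, where $\mathcal X_k=\{z:\langle n_k,z-y_k\rangle\le0\}$.

**Step 4:** Set $u_{k+1}=(1-\alpha_k)z_k+\alpha_kT(z_k)$.

**Step 5:** Set
$$\lambda_{k+1}=\min\Big\{\lambda_k+\xi_k,\ \frac{\mu(\|t_k-y_k\|^2+\|z_k-y_k\|^2)}{2\langle F(t_k)-F(y_k),z_k-y_k\rangle}\Big\}.$$

**Algorithm 2** (inertial Tseng method). Replace Steps 3 and 5 by
$$z_k=y_k+\lambda_k(F(t_k)-F(y_k)),\qquad \lambda_{k+1}=\min\Big\{\lambda_k+\xi_k,\ \frac{\mu\|t_k-y_k\|}{\|F(t_k)-F(y_k)\|}\Big\}.$$

In both rules, a quotient with nonpositive denominator is read as $+\infty$.

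---

Step 1 gives
$$\|t_k-(1-\beta_k)u_k\|\le\epsilon_k=o(\beta_k).\tag{3}$$
Put $\sigma=\sqrt{\mu/(2-\mu)}$ for Algorithm 1 and $\sigma=\mu$ for Algorithm 2. Also define
$$T_\alpha=(1-\alpha)I+\alpha T,\qquad G_\lambda(t)=y+\lambda(F(t)-F(y)),\quad\text{where } y=P_{\mathcal Y}(t-\lambda F(t)).$$
In Algorithm 2, $z_k=G_{\lambda_k}(t_k)$. When $\mathcal Y=\mathcal X$, both algorithms give $z_k=G_{\lambda_k}(t_k)=t_k-\lambda_kF(y_k)$.

**Lemma 2.** *Let $F$ be $L$-Lipschitz. Then $\min\{\lambda_1,\mu/L\}\le\lambda_k\le\lambda_1+\sum_j\xi_j$, and $\lambda_k$ converges to some $\lambda>0$. If $\mathcal Y=\mathcal X$, $\xi_k=0$ and $\lambda_k\|F(t_k)-F(y_k)\|\le\sigma\|t_k-y_k\|$, then $\lambda_{k+1}=\lambda_k$.*

**Proof.** As in [6], both quotients are at least $\mu/L$, and $\lambda_k-\sum_{j<k}\xi_j$ is nonincreasing. This proves the first assertion. For the second, substitute $z_k-y_k=\lambda_k(F(t_k)-F(y_k))$. The hypothesis makes the relevant quotient at least $\lambda_k$. □

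By the *constant regime* we mean the choice $\xi_k=0$, $\alpha_k=\alpha$ and $\lambda_1=\lambda\le\mu/L$. In this regime $\lambda_k=\lambda$ for all $k$.

The next estimate is the relative error argument of Solodov and Svaiter [18]. We include it to show that it needs no common solution.

**Lemma 3.** *Under (C1), there are $\sigma_k\to\sigma$ such that, for all large $k$ and all $p\in VI(\mathcal Y,F)$,*
$$\|z_k-p\|^2\le\|t_k-p\|^2-\frac{1-\sigma_k}{1+\sigma_k}\|t_k-z_k\|^2.$$

**Proof.** In both algorithms, $t_k-z_k$ equals $\lambda_kF(y_k)$ plus a nonnegative multiple of $n_k$. We have $\langle n_k,y_k-p\rangle\ge0$, and pseudomonotonicity gives $\langle F(y_k),y_k-p\rangle\ge0$. By (2),
$$\|z_k-p\|^2\le\|t_k-p\|^2-\|t_k-y_k\|^2+\|z_k-y_k\|^2.$$

Let $\mu_k=\mu\lambda_k/\lambda_{k+1}$, so that $\mu_k\to\mu$. In Algorithm 2, $\|z_k-y_k\|\le\mu_k\|t_k-y_k\|$. In Algorithm 1, $y_k=P_{\mathcal X_k}(t_k-\lambda_kF(t_k))$, so firm nonexpansiveness and Step 5 give
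$$\|z_k-y_k\|^2\le\lambda_k\langle F(t_k)-F(y_k),z_k-y_k\rangle\le\tfrac{\mu_k}{2}\big(\|t_k-y_k\|^2+\|z_k-y_k\|^2\big).$$
In both cases, $\|z_k-y_k\|\le\sigma_k\|t_k-y_k\|$ for large $k$, with $\sigma_k\to\sigma<1$. It remains to use $\|t_k-z_k\|\le(1+\sigma_k)\|t_k-y_k\|$. □

Part (a) of the next lemma uses the reduction to complex numbers behind scaled relative graphs [19]. The unconstrained affine case of (b) is closely related to the affine result in [14].

**Lemma 4.** *Let $F\in\mathcal M(\kappa,L)$ and $\ell=\lambda L\in(0,1)$.*

*(a) If $\mathcal Y=\mathcal X$, then $\operatorname{Lip}G_\lambda\le Q$, with $Q$ as in (1).*

*(b) Let $\mathcal Y$ be arbitrary and $\kappa>0$. Put $\vartheta=\ell^2$ if $F$ is affine, and $\vartheta=\ell^2+2\ell/\kappa$ otherwise. If $\vartheta<1$, then*
$$(\operatorname{Lip}G_\lambda)^2\le1-(1-\vartheta)\frac{2\kappa\ell}{1+2\kappa\ell}.$$

**Proof.** Take $t\ne t'$, with intermediate points $y,y'$ and images $z,z'$. Write $\hat t=t-t'$, $\hat y=y-y'$ and $\hat z=z-z'$.

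(a) Put $g=\lambda(F(y)-F(y'))$, so that $\hat z=\hat t-g$. Since $\|\hat t-\hat y\|\le\ell\|\hat t\|$, the vector $\hat y$ is nonzero and makes an angle $\psi<\pi/2$ with $\hat t$. Let $\varphi\le\pi/2$ be the angle between $g$ and $\hat y$, with $\varphi=0$ if $g=0$. The assumptions on $F$ show that
$$a=\frac{\|g\|}{\|\hat y\|}e^{i\varphi}\qquad\text{and}\qquad b=1-\frac{\|\hat y\|}{\|\hat t\|}e^{i\psi}$$
belong to
$$\mathcal A=\{c\in\mathbb C:\ |c|\le\ell,\ \operatorname{Re}c\ge\kappa\ell\}.$$
The angle between $g$ and $\hat t$ is at most $\varphi+\psi\le\pi$. Hence $\|\hat z\|\le|1-a(1-b)|\,\|\hat t\|$.

The function $|1-a+ab|$ is convex in each variable, and $\mathcal A$ is the convex hull of its circular arc. It therefore suffices to consider $|a|=|b|=\ell$. In that case,
$$\begin{aligned}|1-a+ab|^2&=1+\ell^2+\ell^4-2\operatorname{Re}a+2\operatorname{Re}(ab)-2\ell^2\operatorname{Re}b\\&\le1+\ell^2+\ell^4-2\kappa\ell+2\ell^2-2\kappa\ell^3=Q^2.\end{aligned}$$

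(b) The vector $t-z-\lambda F(y)$ is normal to $\mathcal Y$ at $y$, and likewise for the primed points. Thus $\langle\hat t-\hat z,\hat y\rangle\ge\kappa\ell\|\hat y\|^2$. With $E=\|\hat t-\hat y\|^2+2\kappa\ell\|\hat y\|^2$, identity (2) gives
$$\|\hat z\|^2\le\|\hat t\|^2-E+\|\hat z-\hat y\|^2.$$
For affine $F$, we have $\|\hat z-\hat y\|\le\ell\|\hat t-\hat y\|$. In general, the Cauchy–Schwarz inequality gives
$$\|\hat z-\hat y\|^2\le\ell^2\big(\|\hat t-\hat y\|+2\|\hat y\|\big)^2\le\ell^2\Big(1+\frac2{\kappa\ell}\Big)E.$$
In either case $\|\hat z-\hat y\|^2\le\vartheta E$. Finally, $\|\hat t\|^2\le(1+\frac1{2\kappa\ell})E$, again by Cauchy–Schwarz. □

Equality in the scalar estimate requires $b=\bar a$. Thus $F$ should rotate in opposite directions near $t$ and near $y$. Without a common solution these points can stay apart, which leaves room for such an operator. We join the two rotations on a logarithmic scale, a device familiar from John's work on rotation and strain [20].

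**Lemma 5.** *Let $\kappa,\tau\in[0,1]$, $\alpha\in(0,1)$ and $\ell=\lambda L\in(0,1)$ satisfy $\Gamma>1$. There are $\omega\in\mathbb C\setminus\mathbb R$ with $|\omega|=1$, $\eta_0\in(0,1)$ and $C_0>0$, depending only on $\kappa,\tau,\alpha,\ell$, with the following property.*

*Let $\mathcal X=\mathcal Y=\mathbb C^n$, $R>0$ and $0\in S\subset\{x:\|x\|\le R\}$. Suppose that $\Phi:S\to\mathcal X$ satisfies $\Phi(0)=0$ and $\operatorname{Lip}(\Phi-I)\le\eta_0$. Then there are a strongly monotone $F\in\mathcal M(\kappa,L)$ and an affine contraction $T$ with $\operatorname{Lip}T\le\tau$, having gap $C_0R$, such that*
$$T_\alpha(G_\lambda(t))=\omega\,\Phi(t)\qquad\forall t\in S.$$

**Proof.** Choose $\tau'\in[0,\tau]$ with $\tau'<1$ such that $\chi=1-\alpha+\alpha\tau'$ satisfies $\chi Q>1$. We have $\kappa<1$, because $\kappa=1$ would give $Q=1-\ell+\ell^2<1$. Thus $\mathcal A$ has nonempty interior.

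On this interior, the function $a\mapsto\chi\,\big|1-a+|a|^2\big|$ is less than $1$ at real points. It tends to $\chi Q>1$ at the corner $\ell(\kappa+i\sqrt{1-\kappa^2})$. It therefore equals $1$ at some nonreal interior point $a$. Set
$$\omega=\chi(1-a+|a|^2),\qquad\delta=\tfrac13\min\{\operatorname{Re}a-\kappa\ell,\ \ell-|a|\},\qquad\eta_0=\chi|a|\delta.$$

Define $h=\frac{\omega}{\chi a}(\Phi-I)$ on $S$ and $h=0$ on $\{\|x\|\ge2R\}$. Since $\|h\|\le\delta R$ on $S$, this map is $\delta$-Lipschitz. Extend it to $\mathcal X$ by Kirszbraun's theorem.

Let $c(s)=\bar a$ for $0\le s\le R$ and $c(s)=a$ for $s\ge e^{2/\delta}R$. In between, let $c$ be the affine function of $\log s$ joining these values. Choose $v$ with $\|v\|=(e^{2/\delta}+2)R$, and put
$$\lambda F(x)=v+c(\|x\|)x+h(x),\qquad T(x)=q+\tau'(x-q),\qquad q=\frac{\chi(1-a)}{1-\chi}\,v.$$

**Claim 1:** *$F$ is strongly monotone and belongs to $\mathcal M(\kappa,L)$.*

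We have $\operatorname{Re}c=\operatorname{Re}a$ and $|c|\le|a|$. Since $|a-\bar a|\le2$, for $\|x\|\ge\|x'\|>0$ we obtain
$$\big|c(\|x\|)-c(\|x'\|)\big|\,\|x'\|\le\delta\|x'\|\log\frac{\|x\|}{\|x'\|}\le\delta\|x-x'\|.$$
The left side vanishes when $x'=0$. Hence, whenever $\|x\|\ge\|x'\|$,
$$\lambda(F(x)-F(x'))=c(\|x\|)(x-x')+e,\qquad\|e\|\le2\delta\|x-x'\|.$$
Thus $\lambda F$ has Lipschitz constant at most $|a|+2\delta<\ell$ and modulus of strong monotonicity at least $\operatorname{Re}a-2\delta>\kappa\ell$.

**Claim 2:** *The stated identity holds, and the gap is a fixed positive multiple of $R$.*

For $t\in S$, the intermediate point is $y=-v+(1-\bar a)t-h(t)$. Since $\|y+v\|\le2R$, we have $\|y\|\ge e^{2/\delta}R\ge2R$. Therefore $\lambda F(y)=v+ay$, and
$$G_\lambda(t)=(1-a+|a|^2)t+ah(t)-(1-a)v.$$
Since $T_\alpha(z)=\chi z+(1-\chi)q$, it follows that $T_\alpha(G_\lambda(t))=\omega t+\chi ah(t)=\omega\Phi(t)$.

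The point $p=-v/a$ has norm greater than $\|v\|$, so it is the unique zero of $F$. Moreover,
$$q-p=\Big(\frac{\chi(1-a)}{1-\chi}+\frac1a\Big)v.$$
The scalar factor has positive real part, so it is nonzero. □

We now prove the theorems. The upper bound in the first one completes a square, much as in the analysis of the perceptron on nonseparable data [21].

**Theorem 1.** *Assume (C1) and (C2), and put*
$$\gamma_1=\frac{1-\sigma}{1+\sigma},\qquad\gamma_2=\frac{1-\rho-\alpha}{\alpha}.$$
*Every sequence generated by Algorithm 1 or 2 satisfies*
$$\limsup_{k\to\infty}\frac{\|u_k\|^2}{H_k}\le\frac{\Delta^2}{\gamma_1+\gamma_2}.\tag{4}$$
*For each algorithm and all admissible $\mu,\lambda_1,\rho,\alpha$ and $\Delta>0$, the right side is best possible. It is approached by problems with $\mathcal X=\mathcal Y=\mathbb R^2$, run with $\theta_k=\xi_k=0$, $\alpha_k=\alpha$ and sufficiently small $\sup_k\beta_k$.*

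**Proof. Claim 1:** *Inequality (4) holds.*

Fix $p\in VI(\mathcal Y,F)$, $q\in Fix(T)$ and $0<b_i<\gamma_i$ for $i=1,2$. Demicontractivity gives
$$\|u_{k+1}-q\|^2\le\|z_k-q\|^2-\frac{1-\rho-\alpha_k}{\alpha_k}\|u_{k+1}-z_k\|^2.$$
Put $w=(q-p)/(b_1+b_2)$ and $\bar x=p+b_1w=q-b_2w$. We move the center to $\bar x$ in this inequality and in Lemma 3. For large $k$,
$$\begin{aligned}\|z_k-\bar x\|^2-\|t_k-\bar x\|^2&\le-b_1\|t_k-z_k\|^2+2b_1\langle t_k-z_k,w\rangle\le b_1\|w\|^2,\\ \|u_{k+1}-\bar x\|^2-\|z_k-\bar x\|^2&\le-b_2\|u_{k+1}-z_k\|^2+2b_2\langle u_{k+1}-z_k,w\rangle\le b_2\|w\|^2.\end{aligned}$$
Adding these gives
$$\|u_{k+1}-\bar x\|^2\le\|t_k-\bar x\|^2+\frac{\|p-q\|^2}{b_1+b_2}.$$
By (3), Lemma 1 applies to $x_k=\|u_k-\bar x\|$ and $x_k'=\|t_k-\bar x\|$. Let $b_i\uparrow\gamma_i$ and take the infimum over $p$ and $q$.

**Claim 2:** *The constant is best possible.*

Fix $0<\sigma'<\sigma$ and put
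$$\gamma_1'=\frac{1-\sigma'}{1+\sigma'},\quad m=\frac{\Delta}{\gamma_1'+\gamma_2},\quad m'=\frac m{1+\sigma'},\quad s^-=\frac\Delta2,\quad s^+=s^-+m'.$$
Then $m-m'=\sigma'(s^+-s^-)$. For a sufficiently small $\varepsilon\in(0,\Delta/12)$, there is consequently a function $g:\mathbb R\to[m',m]$ with $\operatorname{Lip}g<\sigma$ that equals $m$ within distance $3\varepsilon$ of $s^-$ and equals $m'$ within distance $3\varepsilon$ of $s^+$. Define
$$\lambda_1F(X,s)=\frac{g(s)\,(-s,X)}{\max\{1,\sqrt{X^2+s^2}\}},\qquad T(X,s)=\Big(X,\ s+\frac{2(\Delta-s)}{1-\rho}\Big).$$
The operator $F$ is Lipschitz and vanishes only at the origin. It is pseudomonotone because it is a positive function times a skew linear map. The mapping $T$ is $\rho$-demicontractive, with fixed line $s=\Delta$. Thus the gap is $\Delta$.

On the second coordinate, $T_\alpha$ acts by $s\mapsto s+\frac{2}{1+\gamma_2}(\Delta-s)$, with slope $\nu\in(-1,1)$. It sends $s^+-m$ to $s^+$, because
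$$\Delta-s^++m=\tfrac m2(\gamma_1'+\gamma_2)+\tfrac m2(1-\gamma_1')=\tfrac m2(1+\gamma_2).$$

Start in the half-strip $\mathcal R=\{X\ge K,\ |s-s^+|\le\varepsilon\}$. We take first $K$ large and then $\sup_k\beta_k$ small. Suppose that $u_k=(X_k,s_k)\in\mathcal R$ and $\lambda_k=\lambda_1$. Then $[t_k]_2$ is within $2\varepsilon$ of $s^+$, and
$$[y_k]_2=[t_k]_2-m'+O(X_k^{-2})$$
is within $3\varepsilon$ of $s^-$. Also,
$$[y_k]_1=[t_k]_1+O(X_k^{-1}),\qquad z_k=t_k+\frac{m\,([y_k]_2,-[y_k]_1)}{\|y_k\|}.$$
It follows that $X_{k+1}>0$ and
$$\begin{aligned}s_{k+1}-s^+&=\nu(s_k-s^+)+O(\beta_k+X_k^{-2}),\\ X_{k+1}^2&=(1-\beta_k)^2X_k^2+2m[y_k]_2+O(X_k^{-2}),\end{aligned}\tag{5}$$
with constants independent of $k$ and $K$. Since $[y_k]_2\ge\Delta/4$, a large $K$ gives
$$X_{k+1}^2\ge(1-\beta_k)^2X_k^2+m\Delta/4.\tag{6}$$
For sufficiently small $\sup_k\beta_k$, (5) and (6) imply $u_{k+1}\in\mathcal R$.

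Both $t_k$ and $y_k$ lie in the half-plane $X\ge K/2$. There $\lambda_1F$ has Lipschitz constant at most $\operatorname{Lip}g+2m/K\le\sigma$. Lemma 2 gives $\lambda_{k+1}=\lambda_1$, which completes the induction.

By (6) and Lemma 1, $X_k\to\infty$. The first line of (5) then gives $s_k\to s^+$, and hence $[y_k]_2\to\Delta/2$. The second line and Lemma 1 yield
$$\frac{\|u_k\|^2}{H_k}\to m\Delta=\frac{\Delta^2}{\gamma_1'+\gamma_2}.$$
Letting $\sigma'\uparrow\sigma$ finishes the proof. □

**Theorem 2.** *Let $F\in\mathcal M(\kappa,L)$, let $T$ be $\tau$-Lipschitz with $\tau\le1$, and suppose that $\lambda=\lim\lambda_k$ satisfies $\ell=\lambda L<1$. Assume one of the following:*

*(a) $\mathcal Y=\mathcal X$ and $\Gamma<1$, for either algorithm;*

*(b) Algorithm 2 is used and $\kappa>2\ell/(1-\ell^2)$;*

*(c) Algorithm 2 is used, $F$ is affine and $\kappa>0$.*

*Then $u_k$ converges strongly to the unique fixed point of $T_\alpha\circ G_\lambda$, whether or not a common solution exists.*

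**Proof.** In each case, $u_{k+1}=\Psi_k(t_k)$ with $\Psi_k=T_{\alpha_k}\circ G_{\lambda_k}$. The bounds in Lemma 4 are continuous in the step size, and $\operatorname{Lip}T_{\alpha_k}\le1-\alpha_k+\alpha_k\tau$. Hence $T_\alpha\circ G_\lambda$ and all $\Psi_k$ with large $k$ have a common Lipschitz constant $\gamma<1$.

Let $u^*$ be the fixed point of $T_\alpha\circ G_\lambda$. Then $\Psi_k(u^*)\to u^*$, and (3) gives
$$\|u_{k+1}-u^*\|\le\gamma\|u_k-u^*\|+\beta_k\|u^*\|+\epsilon_k+\|\Psi_k(u^*)-u^*\|.$$
The last three terms tend to zero, so $u_k\to u^*$. □

The next theorem shows that the threshold in (a) is sharp. It uses a particular feature of [6]: multiplication by $1-\beta_k$ does not change ratios of coordinates.

**Theorem 3.** *Consider either algorithm in the constant regime, and let $\kappa,\tau\in[0,1]$ satisfy $\Gamma>1$. There are $\eta>0$ and a nonreal $\omega$ with $|\omega|=1$, depending only on $\kappa,\tau,\alpha,\ell$, with the following property.*

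*Let $d\ge0$ and $r>0$. Let $D$ be a nonempty subset of the closed unit ball of $\mathbb C^d$, and let $\phi:D\to D$ satisfy*
$$\sup_{x\in D}\|\phi(x)-x\|\le\eta,\qquad\operatorname{Lip}(\phi-I)\le\eta.\tag{7}$$
*Then on $\mathcal X=\mathcal Y=\mathbb C^{d+1}$ there are a strongly monotone $F\in\mathcal M(\kappa,L)$ and an affine contraction $T$ with $\operatorname{Lip}T\le\tau$, whose gap is a fixed positive multiple of $r$, such that the following hold.*

*(i) Suppose that $\theta_k=0$ for all $k$ and $u_1=\zeta_1(1,x_1)$, where $0<|\zeta_1|\le r$ and $x_1\in D$. For every admissible $\{\beta_k\}$, we have $u_k=\zeta_k(1,x_k)$ with $\zeta_k\ne0$ and*
$$x_{k+1}=\phi(x_k),\qquad\frac{\zeta_{k+1}}{|\zeta_{k+1}|}=\omega\frac{\zeta_k}{|\zeta_k|},\qquad|\zeta_k|\to r.$$

*(ii) Suppose that $d=0$, $|u_1|=r$, and $r$ is sufficiently large for the given $\{\beta_k\}$ and $\{\epsilon_k\}$. For every admissible choice of $\{\theta_k\}$,*
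$$|u_k|\to r,\qquad|u_{k+1}-u_k|\to r|\omega-1|>0.$$

**Proof.** Take $\omega$ and $\eta_0$ from Lemma 5, and put $\eta=\eta_0/12$. With $b(\zeta)=\eta(1-|\zeta|/r)\zeta$, define
$$S=\{\zeta(1,x):|\zeta|\le2r,\ x\in D\},\qquad\Phi(\zeta(1,x))=(\zeta+b(\zeta))\,(1,\phi(x)).$$
This map is well defined, $\Phi(0)=0$, and $S$ lies in the ball of radius $R=3r$.

**Claim 1:** *$\operatorname{Lip}(\Phi-I)\le\eta_0$.*

Let $u=\zeta(1,x)$ and $u'=\zeta'(1,x')$ belong to $S$, and put $N=\|u-u'\|$. Then
$$|\zeta-\zeta'|\le N,\qquad|\zeta|\,\|x-x'\|\le\|\zeta x-\zeta'x'\|+|\zeta-\zeta'|\le2N.$$
On the disc $|\zeta|\le2r$, we have $|b(\zeta)|\le\eta|\zeta|$ and $\operatorname{Lip}b\le3\eta$. Also $\operatorname{Lip}\phi\le2$. Write
$$\Phi(u)-u=b(\zeta)(1,\phi(x))+\zeta(0,\phi(x)-x).$$
Between $u$ and $u'$, the first term changes by at most $3\sqrt2\,\eta N+4\eta N$. The second changes by at most $\eta N+2\eta N$. The sum is at most $12\eta N$, as claimed.

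Choose $F$ and $T$ by Lemma 5. Then $u_{k+1}=\omega\Phi(t_k)$ whenever $t_k\in S$.

Let $\varrho_k$ and $\varrho_k'$ be the moduli of the first coordinates of $u_k/r$ and $t_k/r$. As long as $t_k\in S$,
$$\varrho_{k+1}=\Lambda(\varrho_k'),\qquad\Lambda(\varrho)=\varrho+\eta\varrho(1-\varrho).$$
Moreover, $|\varrho_k'-(1-\beta_k)\varrho_k|\le e_k$, where $e_k=0$ in case (i) and $e_k=\epsilon_k/r$ in case (ii). In both cases, $e_k\to0$ and we may take $\bar e=\sup_ke_k$ as small as needed.

**Claim 2:** *$t_k\in S$ for every $k$.*

The function $\Lambda$ is increasing on $[0,2]$, and $\Lambda(3/2)<3/2$. For small $\bar e$, the inequality $\varrho_k\le3/2$ therefore implies $\varrho_k'\le2$ and $\Lambda(\varrho_k')\le3/2$.

In case (ii), $S$ is the disc of radius $2r$, so the claim follows by induction. In case (i), the same induction gives $t_k=(1-\beta_k)\zeta_k(1,x_k)\in S$ and
$$u_{k+1}=\omega\big(1+\eta(1-\varrho_k')\big)(1-\beta_k)\zeta_k\,(1,\phi(x_k)).$$
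This also proves the two recursions in (i).

**Claim 3:** *$\varrho_k\to1$.*

Choose $k_0$ such that $(1-\beta_k)(1+\eta/2)\ge1+\eta/4$ for $k\ge k_0$. Put
$$m=\tfrac12\varrho_1\prod_{k<k_0}(1-\beta_k)\in(0,\tfrac12],$$
and require $\bar e\le\min\{m/k_0,\eta m/8\}$. Since $\Lambda(\varrho)\ge\min\{\varrho,1\}$ on $[0,2]$, we have $\varrho_{k_0}\ge2m-k_0\bar e\ge m$. If $k\ge k_0$ and $\varrho_k\ge m$, then
$$\varrho_{k+1}\ge(1+\eta/2)\big((1-\beta_k)m-\bar e\big)\ge(1+\eta/4)m-2\bar e\ge m.$$
Thus $\liminf\varrho_k'\ge m$. The identity $\Lambda(\varrho)-1=(1-\eta\varrho)(\varrho-1)$ now gives
$$|\varrho_{k+1}-1|\le(1-\eta m/2)\,|\varrho_k-1|+o(1).$$
This proves the claim and completes (i). In case (ii), we also have $t_k-u_k\to0$ and $b(t_k)\to0$. Hence $u_{k+1}-\omega u_k\to0$, which gives the last assertion. □

**Corollary 1.** *Consider either algorithm in the constant regime, with $\theta_k=0$. Let $V$ be a Lipschitz vector field on $\mathbb R^d$ with a nonempty forward invariant set $D$ in the closed unit ball. For every sufficiently small $h>0$ and every $\Delta>0$, there are $r>0$, a strongly monotone $L$-Lipschitz operator and an affine contraction on $\mathcal X=\mathcal Y=\mathbb C^{d+1}$, with gap $\Delta$, having the following property. For each solution of $\dot x=V(x)$ with $x(0)\in D$, the starting point $u_1=r(1,x(0))$ produces*
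$$u_k=\zeta_k\,\big(1,\ x((k-1)h)\big),\qquad\zeta_k\ne0,\qquad|\zeta_k|\to r.$$
*If $\kappa,\tau\in[0,1]$ satisfy $\Gamma>1$, one can also require $F\in\mathcal M(\kappa,L)$ and $\operatorname{Lip}T\le\tau$.*

**Proof.** The time-$h$ map $\phi$ satisfies $\|\phi(x)-x\|\le h\sup_D\|V\|$ on $D$. Gronwall's inequality gives $\operatorname{Lip}(\phi-I)\le e^{h\operatorname{Lip}V}-1$. Thus (7) holds for small $h$, and Theorem 3 applies whenever $\Gamma>1$, with $r$ chosen to give the required gap. For $\kappa=0$ and $\tau=1$, we have $\Gamma=\sqrt{1+3\ell^2+\ell^4}>1$ at every step size. □

Any bounded invariant set can be rescaled into the unit ball. In particular, the corollary applies to the Lorenz system on a trapping region.

## 4. Illustrations

The following examples are worked out analytically.

**Example 1** (escape for a monotone operator and a projection). Fix any parameters satisfying (P), any starting points and $\Delta>0$. Put $\bar\lambda=\lambda_1+\sum\xi_k$. On $\mathcal X=\mathcal Y=\mathbb R^2$, define
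$$F(x)=\frac{x-\|x\|(1,0)}{2\bar\lambda},\qquad T(X,s)=(X,\Delta).$$
The operator $F$ is monotone and Lipschitz, since $x\mapsto\|x\|(1,0)$ is nonexpansive. Its zeros form the half-line $[0,\infty)\times\{0\}$, so the gap is $\Delta$ and is attained. Put $\nu_k=\lambda_k/(2\bar\lambda)$, which converges to some $\nu\in(0,\frac12]$. We show that both algorithms satisfy
$$\frac{\|u_k\|^2}{H_k}\to\nu\bar s^2>0,\qquad\text{where }\bar s=\frac{(1-\nu)\alpha\Delta}{1-(1-\alpha)(1-\nu+\nu^2)}.\tag{8}$$

Write $u_k=(X_k,s_k)$. Then
$$s_{k+1}=(1-\alpha_k)(1-\nu_k+\nu_k^2)[t_k]_2+\alpha_k\Delta.$$
By (3), $s_k$ converges and $[y_k]_2=(1-\nu_k)[t_k]_2\to\bar s$. For the first coordinate,
$$X_{k+1}=[t_k]_1+\nu_kg(y_k),\qquad g(x)=\|x\|-[x]_1\ge0.$$
Together with (3), this shows that $X_k$ is bounded below.

Fix $K>0$. At large indices with $X_k\le K$, the points $y_k$ are bounded and stay away from the horizontal axis. At those indices, $X_{k+1}\ge X_k+c_K$ for some $c_K>0$. At large indices with $X_k>K$, we have $X_{k+1}\ge K-1$. Hence $\liminf X_k\ge K-1$, and so $X_k\to\infty$.

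It follows that $g(t_k)\to0$, so $[y_k]_1-[t_k]_1\to0$. Since $g(y_k)=[y_k]_2^2/(\|y_k\|+[y_k]_1)$, we obtain
$$X_{k+1}^2=[t_k]_1^2+\nu\bar s^2+o(1).$$
Lemma 1 now gives (8).

**Example 2** (Algorithm 1 has no safe step size under constraints). Work in the constant regime with $L=1$ and any $\lambda\in(0,\mu]$. Put $\chi=1-\alpha/2$ and
$$\mathcal X=\mathbb R,\quad\mathcal Y=[0,\infty),\quad F(x)=x-\frac{1-\lambda}{\lambda},\quad T(x)=\frac{x+q}2,\quad q=\frac{\chi\lambda/2-1}{1-\chi}.$$
Then $t_k-\lambda F(t_k)=(1-\lambda)(t_k+1)$ and $u_{k+1}+1=\chi(z_k+\lambda/2)$. There are two cases in Algorithm 1.

- If $t_k<-1$, then $y_k=0$, $\mathcal X_k=[0,\infty)$ and $z_k=0$. Thus $u_{k+1}-t_k>\chi\lambda/2$.
- If $t_k\ge-1$, then $\mathcal X_k=\mathbb R$ and $z_k=(1-\lambda+\lambda^2)(t_k+1)-\lambda$. Thus $u_{k+1}-t_k\le-\chi\lambda/2$.

If $u_k$ converged, then $t_k$ would have the same limit by (3), contradicting these inequalities. So Algorithm 1 fails to converge from every starting pair, for all admissible $\{\beta_k\}$ and $\{\theta_k\}$. Algorithm 2 converges on the same problem by Theorem 2(c).

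**Example 3** (size of the threshold). For $\tau=1$, the condition $\Gamma<1$ is equivalent to
$$\kappa>\kappa^*(\ell):=\frac{\ell(3+\ell^2)}{2(1+\ell^2)}.$$
The experiments in [6] use $\mu=0.33$, $0.44$ and $0.55$. At the step size $\lambda=\mu/L$, the corresponding values of $\kappa^*$ are approximately $0.463$, $0.589$ and $0.697$. For monotone operators with $\tau=\alpha=\frac12$, the threshold is $\ell^2=(\sqrt{109}-9)/6$, that is, $\ell\approx0.490$.

## 5. Discussion about the Illustrations

The theorems and examples lead to the following observations.

1. The factor $1-\beta_k$ does not keep the iterates bounded. With the weights used in [6], the iterates in Example 1 grow like $\Delta\sqrt k$, however small the positive gap is.

2. The self-adaptive rules do not enforce the threshold. They never reduce the step below $\min\{\lambda_1,\mu/L\}$. For $\tau=1$ and small $\kappa$, convergence throughout the class requires a step of at most about $2\kappa/(3L)$. The plain forward map $I-\lambda F$ is a contraction for $\lambda<2\kappa/L$, an interval about three times as long.

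3. The failure in Example 2 comes from a jump of the half-space $\mathcal X_k$ when its normal vanishes. The failure in Theorem 3 comes from the nonlinearity of $F$. By Theorem 2(c), it cannot be seen on strongly monotone affine test problems with $\ell<1$.

4. The exact simulation of flows is proved for $\theta_k=0$, and it takes place on a scale that is a small fixed fraction of the gap. We have not treated the boundary case $\Gamma=1$. For Algorithm 2 with general constraints and $\tau=1$, our results leave undecided the range $\kappa^*(\ell)\le\kappa\le2\ell/(1-\ell^2)$ for nonaffine operators.
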